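\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\Oe}{\mathcal{O}_\epsilon}
\newcommand{\Og}{\mathcal{O}_g}
\newcommand{\OP}{\mathcal{O}_{\mathcal P}}
\newcommand{\Q}{\mathcal{Q}_\nabla}
\newcommand{\PU}{\mathcal{P}_{\mathcal U}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tg}{\tilde g}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

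\title{Near-Optimal Hybrid Quantum-Classical Robust Optimization\\
via Multi-Rate Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oracle-based robust optimization solves a convex program with $m$ uncertain
constraints by alternating between a nominal solver and online updates of $m$
noise vectors of dimension $d$. The hybrid quantum-classical algorithm of Lim,
Doriguello and Rebentrost makes
$\tO(\sqrt{mdG_1G_\infty}\,G_2D^2/\epsilon^2)$ queries to subgradient entries,
where $\epsilon$ is the accuracy, $D$ is the diameter of the uncertainty set,
and $G_1,G_2,G_\infty$ bound norms of the subgradients. Under the same
hypotheses and with the same oracles, we reduce this to
$\tO(\sqrt d\,G_1G_2D^2/\epsilon^2+\sqrt{mdG_1D/\epsilon})$. The term that
involves $m$ thus scales as $\epsilon^{-1/2}$ instead of $\epsilon^{-2}$, and
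$G_\infty$ disappears. Under a weaker, pointwise hypothesis we obtain
$\tO(\sqrt d\,G_1G_2D^2/\epsilon^2+\sqrt{mdG_1G_2}\,D/\epsilon)$. We prove
that in high dimension both bounds are optimal up to logarithmic factors, even
if the nominal solver is free. The improvement comes from inspecting each
constraint at its own adaptively chosen rate. We illustrate it on robust linear
and semidefinite programs.
\end{abstract}

\section{Introduction}

\subsection{Robust optimization and online algorithms}

A robust convex program asks for a decision that remains feasible under every
admissible perturbation of the data \citep{BN98}. After a binary search on the
objective value, it becomes the feasibility problem
\begin{equation}\label{eq:problem}
 \exists?\,x\in\Dom:\qquad f_i(x,u_i)\le 0\quad
 \forall u_i\in\U,\ i\in[m]:=\{1,\dots,m\}.
\end{equation}
Here $\Dom\subseteq\mathbb R^n$ is convex, $\U\subseteq\mathbb R^d$ is closed
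and convex, and each $f_i$ is convex in $x$ and concave in the noise vector.

Problem \eqref{eq:problem} often lacks the structure that makes the nominal
problem, in which the $u_i$ are fixed, easy. \citet{BHKM15} showed that a
nominal solver is nevertheless enough. They let one online learner per
constraint propose noise vectors, let the solver respond, and average the
responses. If every learner has small regret, the average is approximately
robust. The price is that all $m$ learners need a $d$-dimensional subgradient
in every round. We ask how much of this information a quantum algorithm has to
read.

\subsection{Problem setting}

We work in the model of \citet{LDR23}. An algorithm has a nominal solver $\Oe$,
a projection oracle $\OP$ for $\U$, and a quantum oracle $\Q$ for single
entries of the subgradients $\nabla_uf_i(x,u_i)$. Let $D$ bound the Euclidean
diameter of $\U$, and let $G_2$ and $G_\infty$ bound the $\ell_2$- and
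$\ell_1$-norm of each subgradient, respectively. The total sensitivity $G_1$ of
the program can be measured pointwise or uniformly:
\begin{align}
 \sup_{x\in\Dom,\ u_1,\dots,u_m\in\U}\ \sum_{i=1}^m\|\nabla_uf_i(x,u_i)\|_1
   &\le G_1, \tag{P}\label{P}\\
 \sum_{i=1}^m\ \sup_{x\in\Dom,\ u\in\U}\|\nabla_uf_i(x,u)\|_1
   &\le G_1. \tag{U}\label{U}
\end{align}
Clearly \eqref{U} implies \eqref{P}. Condition \eqref{P} is the standing
assumption of \citet{LDR23}, and \eqref{U} is the hypothesis of their main
result (their Theorem~5). In neither case is the algorithm told which
constraints are sensitive. Their result gives a $3\epsilon$-approximate solution
with $\tO(\sqrt{mdG_1G_\infty}\,G_2D^2/\epsilon^2)$ calls to $\Q$, plus a term
that depends on a bound $F\ge|f_i|$. To our knowledge this is the best bound
available in the model.

\subsection{Our results}

We determine the number of calls to $\Q$ needed in high dimension, up to
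logarithmic factors, under each of the two conditions. See
Table~\ref{tab:results}.

\begin{table}[t]
\centering\small
\caption{Oracle calls, with $R=DG_2/\epsilon$, $A=G_1/G_2$ and
$A_\infty=G_\infty/G_2$. Logarithmic factors are omitted, except that the last
entry for Theorem~\ref{thm:P} holds up to a constant. The lower bounds assume
$R\ge48$ and $d\ge2R^4\max\{1,A/m\}^2$.}\label{tab:results}
\medskip
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
 & Subgradient entries & Calls to $\OP$ & Calls to $\Oe$\\
\hline\hline
\citet{BHKM15}, classical & $mdR^2$ & $mR^2$ & $R^2$\\ \hline
\citet{LDR23} & $\sqrt{mdAA_\infty}\,R^2$ & $\min\{m,AA_\infty\}R^2$ & $R^2$\\
\hline\hline
Theorem~\ref{thm:P}, under \eqref{P} & $\sqrt d\,AR^2+\sqrt{mdA}\,R$
 & $\min\{m,A\}R^2$ & $R^2$\\ \hline
Theorem~\ref{thm:lower}, under \eqref{P} & $\Omega(\sqrt d\,AR^2+\sqrt{mdA}\,R)$
 & unlimited & unlimited\\ \hline\hline
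Theorem~\ref{thm:U}, under \eqref{U} & $\sqrt d\,AR^2+\sqrt{mdAR}$
 & $\min\{m,A\}R^2$ & $R^2$\\ \hline
Theorem~\ref{thm:lower}, under \eqref{U} & $\Omega(\sqrt d\,AR^2+\sqrt{mdAR})$
 & unlimited & unlimited\\ \hline
\end{tabular}
\end{table}

One may always take $G_2\le G_\infty\le G_1\le mG_\infty$. Hence, up to
logarithmic factors, none of our counts exceeds the earlier one. Under
\eqref{U} the subgradient count drops by the factor
\[
 \min\Big\{\sqrt{mG_\infty/G_1},\ \ R^{3/2}\sqrt{G_\infty/G_2}\Big\}.
\]
For example, the case most favorable to the earlier algorithm is $G_1=O(G_2)$,
and there $\sqrt{md}\,R^2$ becomes $\sqrt d\,R^2+\sqrt{mdR}$. When all
constraints are equally sensitive, so that $G_1=\Theta(mG_\infty)$, we gain
nothing, and our lower bound shows that in high dimension nothing can be gained.
Our algorithms use neither $G_\infty$ nor $F$.

The upper bounds rest on three ideas.
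\begin{itemize}
\item \emph{Rare inspection.} A constraint that is sensitive in only a fraction
$p$ of the rounds can be inspected with probability about $p$ per round without
raising its regret above $O(\sqrt T)$. Only about $A/p$ constraints are that
sensitive. Frequent searches therefore run over short lists, and all $m$
constraints are searched in only $\tO(\sqrt T)$ of the $T$ rounds.
\item \emph{Two-stage sampling.} We first locate the large subgradients and then
sample inside each of them separately. This removes $G_\infty$.
\item \emph{Speculation.} Under \eqref{U} we run a whole block of rounds without
looking at the constraints that have been harmless so far. We test them once, at
the average of the block, and repeat the block if the test fails.
\end{itemize}
The lower bounds embed many independent chains of search problems in a robust
program whose nominal solver does not depend on the hidden data.

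\subsection{Related work}

\citet{MB09} treat robust programs by generating violated constraints.
\citet{HK18} and \citet{PS21} replace the nominal solver by first-order steps in
$x$, and \citet{IG23} give a stochastic variant for distributionally robust
constraints. These methods use oracles that are not available here. On the
quantum side, \citet{LDR23} build their stochastic subgradients with the
multi-sampling routine of \citet{Ham22}. Quantum lower bounds for convex
optimization are known for full-gradient queries \citep{GKNS21} and for
membership or evaluation queries \citep{ACF26,Chi26}. They do not concern
entrywise queries to many constraints.

We borrow several tools. Observing a loss with some probability and reweighting
it comes from label-efficient prediction \citep{CLS05}. Threshold sampling is
due to \citet{DLT05}, and \citet{WWLZ18} sparsify gradients in the same way.
\citet{AdW22} combine Grover search with limited independence to draw such
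samples. Our regret analysis uses the auxiliary iterates of \citet{NJLS09}.
Section~\ref{sec:U} cancels noise with a regularizer, as do \citet{ZC22} and
\citet{NO24}. It also wraps a stochastic inner loop in an extragradient step
\citep{Nem04}, as do \citet{CJST19}. The lower bound is a weighted adversary
argument \citep{Amb06}. Instances that reveal one direction at a time go back to
\citet{NY83}, and independent chains of searches appear in classical lower bounds
of \citet{Dor26} for a different problem.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal P_{\mathcal K}$ for the
projection onto a closed convex set $\mathcal K$, and time as a superscript. The
expectation $\E_t$ is conditioned on everything that happens before the $t$-th
estimate is drawn. A quantity is \emph{predictable} if it is determined by then.
A run that stops early is padded with zero vectors.

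\subsection{The robust convex optimization framework}

A point $x\in\Dom$ is an \emph{$\epsilon$-approximate solution} of
\eqref{eq:problem} if $f_i(x,u)\le\epsilon$ for all $i\in[m]$ and $u\in\U$. For
each $(i,x,u)$ a subgradient is fixed, so that
\begin{equation}\label{eq:concave}
 f_i(x,v)\le f_i(x,u)+\ip{\nabla_uf_i(x,u)}{v-u}\qquad\forall v\in\U .
\end{equation}
We view the $m$ subgradients as the rows of an $m\times d$ matrix, and we assume
\eqref{P} throughout.

We may assume $G_2\le G_1$, since otherwise $G_2$ can be replaced by $G_1$. We
also assume $\epsilon\le DG_2$, since otherwise any answer of the nominal solver
is $2\epsilon$-approximate. In algorithms and proofs we rescale so that
\[
 D=G_2=1,\qquad G_1=A\ge1,\qquad \epsilon=1/R\le1 .
\]
Given a failure probability $\delta\in(0,1/2)$, put
$k:=\lceil C\ln(mdAR/\delta)\rceil$ for a sufficiently large absolute constant
$C$. The notation $\tO$ hides factors polynomial in $k$.

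\subsection{The computational model and oracles}

As in \citet{LDR23}, arithmetic is exact and has unit cost. The current vectors
$u_1,\dots,u_m$ sit in a \emph{noise memory} that is written classically and can
be read in superposition. Its initialization is not charged. We keep lists of
indices in memory of the same kind.

\begin{definition}[Oracles]
All three oracles refer to the contents of the noise memory.
\begin{enumerate}
\item Given $x\in\Dom$, the unitary $\Q$ maps $|i\rangle|j\rangle|y\rangle$ to
$|i\rangle|j\rangle|y+(\nabla_uf_i(x,u_i))_j\rangle$. Inverse and controlled
calls are allowed.
\item Given $i$, the oracle $\OP$ replaces $u_i$ by $\PU(u_i)$.
\item The oracle $\Oe$ either returns $x\in\Dom$ with $f_i(x,u_i)\le\epsilon$
for all $i$, or returns \texttt{INFEASIBLE}. It may do the latter only if no
$x\in\Dom$ has $f_i(x,u_i)\le0$ for all $i$.
\end{enumerate}
Their running times are $\mathcal T_\nabla$, $\mathcal T_{\mathcal P}$ and
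$\mathcal T_\epsilon$, each at least $1$.
\end{definition}

If $\Oe$ returns \texttt{INFEASIBLE}, then \eqref{eq:problem} is infeasible. Our
algorithms stop and say so, and we do not mention this case again in the proofs.
They call $\Q$ only with classical $x$.

\subsection{Online stochastic subgradient descent}

Let $u,v\in\mathcal K$ and $p=\mathcal P_{\mathcal K}(v+\eta g)$. The optimality
condition $\ip{v+\eta g-p}{u-p}\le0$ gives
\begin{align}
 2\eta\ip{g}{u-p}&\le\|u-v\|^2-\|u-p\|^2-\|p-v\|^2,\label{eq:prox}\\
 2\eta\ip{g}{u-v}&\le\|u-v\|^2-\|u-p\|^2+\eta^2\|g\|^2.\label{eq:step}
\end{align}
Summing \eqref{eq:step} yields the bound of \citet{Zin03}. If $\mathcal K$ has
diameter at most $\Delta$ and $\sum_{t\le L}\|g^t\|^2\le2L$, then the iterates
$v^{t+1}=\mathcal P_{\mathcal K}(v^t+\Delta g^t/\sqrt{2L})$ satisfy
\begin{equation}\label{eq:ogd}
 \max_{u\in\mathcal K}\sum_{t=1}^L\ip{g^t}{u-v^t}\le\Delta\sqrt{2L}.
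\end{equation}
We need two standard tail bounds.

\begin{lemma}\label{lem:tails}
\textup{(a)} If $X$ is a sum of $k$-wise independent indicators and $\E X\le\mu$,
then $\Pr[X\ge2\mu+k]\le2^{-k}$.

\textup{(b)} If $Y_1,\dots,Y_L$ are adapted, $\lambda>0$ and
$\lambda|Y_t|\le1/2$, then with probability at least $1-e^{-k}$,
\[\textstyle\sum_t(\E_tY_t-Y_t)\le\lambda\sum_tY_t^2+k/\lambda.\]
\end{lemma}
\begin{proof}
(a) The nonnegative variable $X(X-1)\cdots(X-k+1)$ has mean at most $\mu^k$, and
it exceeds $(2\mu)^k$ when $X\ge2\mu+k$. Apply Markov's inequality.

(b) Since $e^{-y-y^2}\le1-y$ for $|y|\le1/2$,
\[
 \E_t\exp\big(\lambda(\E_tY_t-Y_t)-\lambda^2Y_t^2\big)
 \le e^{\lambda\E_tY_t}(1-\lambda\E_tY_t)\le1 .
\]
Apply Markov's inequality to the product of these exponentials.
\end{proof}

Our estimates will occasionally be very large, so we constrain only their total
size.

\begin{definition}[Tame estimates]
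Let $g^1,\dots,g^L$ be predictable with $\|g^t\|\le1$. Estimates
$\tg^1,\dots,\tg^L$ are \emph{tame} if $\E_t\tg^t=g^t$ and there are predictable
$\bar g^t\in\{0,g^t\}$ such that $\sum_t\|\tg^t-\bar g^t\|^2\le L/k^2$ always.
\end{definition}

A concatenation of tame sequences is tame. By the triangle inequality and
$k\ge3$,
\begin{equation}\label{eq:energy}
 \textstyle\sum_t\|\tg^t\|^2\le2L,\qquad\sum_t\|g^t-\tg^t\|^2\le2L .
\end{equation}

\begin{lemma}\label{lem:noise}
Let the $\tg^t$ be tame, and let the $u^t$ be predictable points of a closed
convex set $\mathcal K$ of diameter at most $\Delta$. With probability at least
$1-e^{-k}$,
\[
 \max_{u\in\mathcal K}\sum_{t=1}^L\ip{g^t-\tg^t}{u-u^t}\le4\Delta\sqrt L .
\]
In particular, $\|\sum_t(g^t-\tg^t)\|\le8\sqrt L$ with probability at least
$1-e^{-k}$.
\end{lemma}
\begin{proof}
Let $v^t$ be the iterates in \eqref{eq:ogd} for the vectors $g^t-\tg^t$. They are
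predictable, and $\sum_t\ip{g^t-\tg^t}{u-v^t}\le\Delta\sqrt{2L}$ for all
$u\in\mathcal K$ by \eqref{eq:energy}. The variables
$Y_t=\ip{\tg^t-\bar g^t}{v^t-u^t}$ satisfy $\sum_tY_t^2\le\Delta^2L/k^2$. So
Lemma~\ref{lem:tails}(b) applies with $\lambda=k/(2\Delta\sqrt L)$ and gives
\[\textstyle\sum_t\ip{g^t-\tg^t}{v^t-u^t}\le(2+\frac1{2k})\Delta\sqrt L.\]
Add the two bounds. For the last claim take the unit ball and $u^t=0$.
\end{proof}

\begin{remark}
We do not use Lemma~1 of \citet{LDR23}, which allows the mean of each estimate to
be off by an unknown factor. A factor that varies with $t$ can cause linear
regret. On $[-1,1]$, take a periodic sequence in which $45\%$ of the gradients
equal $+1$ and are scaled by $5/4$, while the rest equal $-1$ and are scaled by
$3/4$. The iterates approach $+1$, although $-1$ is the best fixed point. This is
why our estimator avoids approximate normalizing constants.
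\end{remark}

\section{A multi-rate dual-subgradient meta-algorithm}

The meta-algorithm of this section is classical. It sees the subgradients only
through the following oracle, which we implement in Section~\ref{sec:quantum}.

\begin{definition}[Sparse subgradient oracle $\Og$]\label{def:Og}
Given $x\in\Dom$ and a list $I\subseteq[m]$, write $g_i=\nabla_uf_i(x,u_i)$. The
call $\Og(x,I)$ uses fresh randomness and returns $(\hat g_i)_{i\in I}$ with at
most $M$ nonzero rows. The output is within total variation distance $2^{-k/2}$
of an \emph{ideal} output, which satisfies $\E\hat g_i=g_i$ and, always,
$\|\hat g_i-g_i\|\le1/(2k)$ for all $i\in I$.
\end{definition}

Algorithm~\ref{alg:rate} gives each row a level $\ell$ and inspects it with
probability $2^{-\ell}$. Every row starts at the slowest level $H$. It moves to a
faster level once it has used up a quota of nonzero estimates.

\begin{algorithm}[ht]
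\caption{Multi-rate estimator}\label{alg:rate}
\begin{algorithmic}[1]
\Require List $I\subseteq[m]$, horizon $L\le2^k$;
\State Let $H\ge0$ be the largest integer with $H4^{H+1}\le L/(2k^2)$;
\State Give every row of $I$ level $H$; set $I_H\gets I$, and $I_\ell\gets\emptyset$ for $0\le\ell<H$;
\For{$t=1$ to $L$}
 \State Receive $x^t$, with $u_1^t,\dots,u_m^t$ in the noise memory;
 \For{$\ell=0$ to $H$, each independently with probability $2^{-\ell}$,}
  \State $\hat g\gets\Og(x^t,I_\ell)$; set $\tg_i^t\gets2^\ell\hat g_i$ for the rows $i$ now at level $\ell$;
 \EndFor
 \State Report $\tg^t$, in which all rows not set above are zero;
 \For{each row $i$ at a level $\ell\ge1$ that has had $4^{H-\ell}$ nonzero estimates there}
  \State Move $i$ to level $\ell-1$ and append it to $I_{\ell-1}$;
 \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:rate}
Let the inputs of Algorithm~\ref{alg:rate} be chosen adaptively, and put
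$g_i^t=\nabla_uf_i(x^t,u_i^t)$.

\textup{(a)} If the outputs of $\Og$ are ideal, then for each $i\in I$ the
$\tg_i^t$ are tame estimates of the $g_i^t$, and
\begin{equation}\label{eq:mono}
 \|\tg_i^t\|\sum_{s<t}\|\tg_i^s\|\le5L\qquad\text{for all }t.
\end{equation}

\textup{(b)} Let $n_\ell$ be the number of calls to $\Og$ at level $\ell$. With
probability at least $1-k2^{-k}$, we have $n_\ell\le3kL2^{-\ell}$ for all $\ell$,
$n_H=\tO(\sqrt L)$, and $|I_\ell|=\tO(M2^\ell)$ for all $\ell<H$.
\end{lemma}
\begin{proof}
(a) The level of a row is predictable, so $\E_t\tg_i^t=g_i^t$. Take
$\bar g^t=g_i^t$ at level $0$ and $\bar g^t=0$ otherwise. Level $0$ is inspected
in every round and contributes at most $L/(4k^2)$ to
$\sum_t\|\tg_i^t-\bar g^t\|^2$. A level $\ell\ge1$ produces at most $4^{H-\ell}$
nonzero estimates, each of norm at most $2^{\ell+1}$. Together these levels
contribute at most $H4^{H+1}\le L/(2k^2)$. Hence the estimates are tame.

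For a round with $\tg_i^t\ne0$ at level $\ell$, put
$\omega_t=2^{\ell+1}\ge\|\tg_i^t\|$. These numbers do not increase with $t$. So
the left side of \eqref{eq:mono} is at most
$\sum_s\omega_s^2\le4L+H4^{H+1}\le5L$.

(b) We have $4^H\le L$, hence $H<k$. By Lemma~\ref{lem:tails}(a), with the stated
probability $n_\ell\le2L2^{-\ell}+k\le3kL2^{-\ell}$ for every $\ell$. The
maximality of $H$ gives $L/4^H\le32k^3$, so $n_H=\tO(\sqrt L)$. For $\ell<H$,
each row of $I_\ell$ has received $4^{H-\ell-1}$ nonzero estimates at level
$\ell+1$, and each call supplies at most $M$ of them. Therefore
\[
 |I_\ell|\le Mn_{\ell+1}/4^{H-\ell-1}\le6kM2^\ell L/4^H=\tO(M2^\ell).\qedhere
\]
\end{proof}

\begin{algorithm}[ht]
\caption{Multi-rate dual-subgradient robust optimization}\label{alg:main}
\begin{algorithmic}[1]
\Require Parameters $R,A,\delta$;
\State Set $T=\lceil30R^2\rceil$ and $\eta=1/\sqrt{2T}$; let $u_1^1,\dots,u_m^1\in\U$ be arbitrary;
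\State Start Algorithm~\ref{alg:rate} with list $[m]$ and horizon $T$;
\For{$t=1$ to $T$}
 \State $x^t\gets\Oe(u_1^t,\dots,u_m^t)$; obtain $\tg^t$ from Algorithm~\ref{alg:rate};
 \State $u_i^{t+1}\gets\PU(u_i^t+\eta\tg_i^t)$; \Comment{rows with $\tg_i^t=0$ are not touched}
\EndFor
\Ensure $\bar x=\frac1T\sum_tx^t$;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:meta}
With probability at least $1-\delta/2$, Algorithm~\ref{alg:main} returns a
$2\epsilon$-approximate solution or correctly reports infeasibility.
\end{theorem}
\begin{proof}
There are at most $kT$ calls to $\Og$. So the run can be coupled with one that
uses ideal outputs, with the two differing with probability at most $kT2^{-k/2}$.
Consider the ideal run. By Lemma~\ref{lem:rate}(a), \eqref{eq:energy},
\eqref{eq:ogd} and Lemma~\ref{lem:noise}, with probability at least $1-me^{-k}$,
\[
 \sum_t\ip{g_i^t}{u-u_i^t}\le(\sqrt2+4)\sqrt T\le\sqrt{30T}\le\epsilon T
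 \qquad\forall i\in[m],\ u\in\U .
\]
Convexity in $x$ and \eqref{eq:concave} then give
\[
 f_i(\bar x,u)\le\frac1T\sum_t\big(f_i(x^t,u_i^t)+\ip{g_i^t}{u-u_i^t}\big)\le2\epsilon .
\]
By the choice of $k$, the two failure probabilities sum to at most $\delta/2$.
\end{proof}

\section{Hybrid quantum-classical robust optimization}\label{sec:quantum}

The only quantum subroutine we need is search for several marked items.

\begin{fact}[\citealp{Gro96,BBHT98}; see \citealp{AGN24}, Section~1.1]\label{fact:search}
Suppose a quantum oracle marks $s^*$ elements of $[N]$, with $s^*$ unknown. Given
$s\in\mathbb N$ and $\zeta\in(0,1/2)$, a quantum algorithm outputs a set of at
most $s$ marked elements, which has size $\min\{s,s^*\}$ with probability at
least $1-\zeta$. It uses $O(\sqrt{Ns}\operatorname{polylog}(N/\zeta))$ queries
and time.
\end{fact}

\subsection{Pointwise bounds on the subgradients}

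Let $v\in\mathbb R^N$ and $\tau>0$. Draw $\alpha_0,\dots,\alpha_{k-1}$
independently and uniformly from $[0,1)$, and let $\xi_j$ be the fractional part
of $\sum_l\alpha_lj^l$. The $\xi_j$ are uniform and $k$-wise independent, because
a nonsingular integer matrix, here a Vandermonde matrix, preserves the uniform
measure on the torus. The \emph{threshold sample} of $v$ is
\[
 J=\{j:|v_j|>\tau\xi_j\},\qquad
 \hat v_j=\one[j\in J]\,\operatorname{sign}(v_j)\max\{|v_j|,\tau\}.
\]
We have $\Pr[j\in J]=\min\{1,|v_j|/\tau\}$, and $|v_j|<\tau$ for $j\notin J$. It
follows that
\begin{equation}\label{eq:threshold}
\begin{gathered}
 \E\hat v=v,\qquad\operatorname{Var}|J|\le\E|J|\le\|v\|_1/\tau,\\
 \|\hat v-v\|_\infty\le\tau,\qquad\|\hat v-v\|^2\le\tau^2|J|+\tau\|v\|_1 .
\end{gathered}
\end{equation}
The same statements hold for the restriction to any set of coordinates.

Let $\textsc{Sample}(v,\tau,b)$ search for $J$ using Fact~\ref{fact:search} with
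$s=\lceil2b/\tau\rceil+k$ and $\zeta=2^{-k}$, and return the entries of $\hat v$
that it finds. It always costs $\tO(\sqrt{N(1+b/\tau)})$ queries. If
$\|v\|_1\le b$, then by Lemma~\ref{lem:tails}(a) it returns all of $\hat v$
except with probability $2^{1-k}$.

\begin{algorithm}[ht]
\caption{Quantum implementation of $\Og(x,I)$}\label{alg:Og}
\begin{algorithmic}[1]
\Require Access through $\Q$ to the $|I|d$ entries of $g=(\nabla_uf_i(x,u_i))_{i\in I}$;
\State Run $\textsc{Sample}(g,1,A)$ $k$ times; let $c_i$ be the total number of entries found in row $i$;\label{line:count}
\State $\hat g\gets\textsc{Sample}(g,1/(128k^2),A)$;\label{line:light}
\State For each $i$ with $c_i>0$, overwrite $\hat g_i\gets\textsc{Sample}(g_i,1/(128k^2c_i),8c_i)$;\label{line:heavy}
\Ensure $\hat g$, as a list of nonzero entries;
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:Og}
Algorithm~\ref{alg:Og} satisfies Definition~\ref{def:Og} with $M=\tO(A)$. It uses
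$\tO(\sqrt{|I|dA}+\sqrt d\,A)$ calls to $\Q$ and other operations.
\end{lemma}
\begin{proof}
We always have $\sum_ic_i\le k(\lceil2A\rceil+k)=\tO(A)$, and
line~\ref{line:light} finds $\tO(A)$ entries. This gives $M=\tO(A)$.
Lines~\ref{line:count} and~\ref{line:light} cost $\tO(\sqrt{|I|dA})$, and
line~\ref{line:heavy} costs $\sum_i\tO(c_i\sqrt d)=\tO(\sqrt d\,A)$.

Consider the \emph{perfect} version of the algorithm, in which every call to
\textsc{Sample} returns its whole threshold sample. Put $a_i=\|g_i\|_1$,
$b_i=8\max\{1,c_i\}$ and $\tau_i=1/(16k^2b_i)$. Given the counts, $\hat g_i$ is a
threshold sample of $g_i$ with threshold $\tau_i$. Hence $\E\hat g=g$.

Let $\mathcal E$ be the event that, for all $i$, we have $a_i\le b_i$ and
$\hat g_i$ has at most $2a_i/\tau_i+k$ nonzero entries. The entries of $g$ are at
most $1$ in absolute value. So in each repetition of line~\ref{line:count} the
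count in row $i$ has mean $a_i$ and variance at most $a_i$. If $a_i>8$,
Chebyshev's inequality shows that this count exceeds $a_i/2$ with probability at
least $1/2$. Thus $\Pr[a_i>b_i]\le2^{-k}$, and Lemma~\ref{lem:tails}(a) gives
$\Pr[\neg\mathcal E]\le2m2^{-k}$. On $\mathcal E$, \eqref{eq:threshold} yields
\[
 \|\hat g_i-g_i\|^2\le3\tau_ib_i+k\tau_i^2
 \le\frac3{16k^2}+\frac1{128^2k^3}\le\frac1{4k^2}.
\]

It remains to define the ideal output. Let $\nu=(\hat g-g)\one_{\mathcal E}$ and
$\beta=\E\nu=-\E[(\hat g-g)\one_{\neg\mathcal E}]$. Since
$\|\hat g_i-g_i\|\le\sqrt d$ always, we have $\|\beta_i\|\le2m\sqrt d\,2^{-k}$.
Put $\zeta=4km\sqrt d\,2^{-k}$. The ideal output is $g+\nu$ with probability
$1-\zeta$, and $g-(1-\zeta)\beta/\zeta$ otherwise. It has mean $g$, and its row
$i$ is always within $1/(2k)$ of $g_i$. It differs from the perfect output with
probability at most $\zeta+2m2^{-k}$. The perfect and actual outputs differ with
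probability at most $m2^{-k}+(m+k+1)2^{1-k}$. The sum is at most $2^{-k/2}$.
\end{proof}

\begin{lemma}\label{lem:cost}
With this oracle and with probability at least $1-k2^{-k}$,
Algorithm~\ref{alg:rate} uses $\tO(\sqrt d\,AL+\sqrt{|I|dAL})$ calls to $\Q$ and
other operations, and reports $\tO(\min\{m,A\}L)$ nonzero rows in total.
\end{lemma}
\begin{proof}
Combine Lemmas~\ref{lem:rate}(b) and~\ref{lem:Og}. A level $\ell<H$ costs
\[\tO\big(L2^{-\ell}(\sqrt{A2^\ell\cdot dA}+\sqrt d\,A)\big)=\tO(\sqrt d\,AL).\]
Level $H$ costs $\tO(\sqrt L(\sqrt{|I|dA}+\sqrt d\,A))$. Levels and counters need
to be stored only for rows that have had a nonzero estimate. The number of nonzero
rows reported is at most $\min\{mL,M\sum_\ell n_\ell\}$.
\end{proof}

\begin{theorem}\label{thm:P}
Assume \eqref{P}. With probability at least $1-\delta$, Algorithm~\ref{alg:main}
with the oracle of Algorithm~\ref{alg:Og} returns a $2\epsilon$-approximate
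solution or correctly reports infeasibility, after
\[
 N_\nabla=\tO\left(\frac{\sqrt d\,G_1G_2D^2}{\epsilon^2}
   +\frac{\sqrt{mdG_1G_2}\,D}{\epsilon}\right),\qquad
 N_{\mathcal P}=\tO\left(\frac{\min\{mG_2,G_1\}G_2D^2}{\epsilon^2}\right)
\]
calls to $\Q$ and $\OP$, and $N_\epsilon\le\lceil30G_2^2D^2/\epsilon^2\rceil$
calls to $\Oe$. Its runtime is
$\tO(N_\nabla\mathcal T_\nabla+N_{\mathcal P}\mathcal T_{\mathcal P}
+N_\epsilon\mathcal T_\epsilon)$.
\end{theorem}
\begin{proof}
Correctness follows from Theorem~\ref{thm:meta} and Lemma~\ref{lem:Og}. For the
costs, apply Lemma~\ref{lem:cost} with $I=[m]$ and $L=T$. Each nonzero row causes
one projection, and each nonzero entry causes one write to the noise memory.
\end{proof}

\begin{remark}
If quantum search is replaced by a scan, $\Og(x,I)$ reads $|I|d$ entries. By
Lemma~\ref{lem:rate}(b), the resulting classical algorithm reads
$\tO(\min\{m,A\}dR^2+mdR)$ entries. For $A\ll m$ and $R\gg1$, this improves on the
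$mdR^2$ entries read by \citet{BHKM15}.
\end{remark}

\subsection{Uniform bounds on the subgradients}\label{sec:U}

Under \eqref{U}, at most $A/\theta$ rows ever have norm above $\theta$. We keep a
list $I$ of \emph{active} rows and leave the noise vectors of the other,
\emph{dormant}, rows at their initial values. The next lemma tests the dormant
rows.

\begin{lemma}\label{lem:heavy}
Given $x\in\Dom$ and $\theta>0$, write $g_i=\nabla_uf_i(x,u_i)$. There is a
procedure $\textsc{Heavy}(x,\theta)$ that returns a set $J$ of dormant rows such
that, with probability at least $1-2^{-k/2}$, the following hold. Every dormant
row with $\|g_i\|\ge\theta$ is in $J$. Every $i\in J$ has $\|g_i\|>\theta/4$. The
number of calls to $\Q$ is $\tO(\sqrt{md(|J|+1)})$.
\end{lemma}
\begin{proof}
Draw $8k$ independent sequences $(\xi_j)_{j\in[d]}$. For every row $i$, each
sequence defines a threshold sample of the vector $((g_i)_j^2)_j$ with
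$\tau=\theta^2/4$. Flag a dormant row if at least $4k$ of its samples are
nonempty.

If $\|g_i\|\le\theta/4$, a sample is nonempty with probability at most $1/4$. If
$\|g_i\|\ge\theta$, then either some entry is sampled surely or the expected size
is at least $4$. By Chebyshev's inequality the sample is then nonempty with
probability at least $3/4$. By Hoeffding's inequality, the flagged set has the
first two properties except with probability $me^{-k}$.

Once the sequences are fixed, a flag is determined by $8k$ disjunctions over $d$
entries. Grover search, run coherently and uncomputed, implements an oracle for
the flags with $\tO(\sqrt d)$ queries and error $2^{-4k}$ in norm. Apply
Fact~\ref{fact:search} to this oracle with $\zeta=2^{-k}$ and $s=1,2,4,\dots$,
until fewer than $s$ rows are returned. This takes $\tO(\sqrt{m(|J|+1)})$ flag
queries, and the total error is at most $2^{-k/2}$.
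\end{proof}

Discarding a block creates a difficulty. The solver sees the noise vectors, so
whether a block is discarded may depend on the sampling errors made inside it. The
estimates in the surviving blocks are then biased. We deal with this in two steps.
Inside a block, we use an update whose guarantee holds with high probability in
every attempt. Between blocks, we move using fresh estimates drawn after
acceptance.

The inner update starts from an \emph{anchor} $u^1=y\in\U$ and is pulled toward it:
\begin{equation}\label{eq:anchored}
 p^t=\PU(u^t+\eta\tg^t),\qquad u^{t+1}=(1-\mu_t)p^t+\mu_ty,\qquad
 \mu_t=\min\Big\{1,\frac{\|\tg^t\|^2}{4L}\Big\}.
\end{equation}

\begin{lemma}\label{lem:local}
Let $\tg^1,\dots,\tg^L$ be tame and satisfy \eqref{eq:mono}. With probability at
least $1-2e^{-k}$, the iterates \eqref{eq:anchored} satisfy
\[
 \sum_{t=1}^L\ip{g^t}{u-u^t}\le\frac{\|u-y\|^2}{\eta}+54k\eta L
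 \qquad\text{for all }u\in\U\text{ simultaneously.}
\]
\end{lemma}
\begin{proof}
Translate so that $y=0$. By \eqref{eq:energy}, $\mu_t=\|\tg^t\|^2/(4L)$ and
$\sum_t\mu_t\le1/2$. Since $\|p^t-u^t\|\le\eta\|\tg^t\|$, we have
$\|p^t\|^2\ge\frac12\|u^t\|^2-\eta^2\|\tg^t\|^2$. Hence
\begin{align*}
 \|u^{t+1}-u\|^2
 &=(1-\mu_t)\|p^t-u\|^2+\mu_t\|u\|^2-\mu_t(1-\mu_t)\|p^t\|^2\\
 &\le\|p^t-u\|^2+\mu_t\|u\|^2-\tfrac14\mu_t\|u^t\|^2+\tfrac14\eta^2\|\tg^t\|^2 .
\end{align*}
Insert this in \eqref{eq:step}, sum over $t$ and divide by $2\eta$. With
$V=\frac1{32\eta L}\sum_t\|\tg^t\|^2\|u^t\|^2$, we obtain
\[
 \sum_t\ip{\tg^t}{u-u^t}\le\frac{3\|u\|^2}{4\eta}+\frac54\eta L-V .
\]
Next, $\|u^t\|\le\eta\sum_{s<t}\|\tg^s\|$. So $Y_t=-\ip{\tg^t}{u^t}$ satisfies
$|Y_t|\le5\eta L$ by \eqref{eq:mono}. Lemma~\ref{lem:tails}(b) with
$\lambda=1/(32\eta L)$ gives
\[
 \sum_t\ip{g^t-\tg^t}{-u^t}\le V+32k\eta L .
\]
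Finally, Lemma~\ref{lem:noise} gives
$\sum_t\ip{g^t-\tg^t}{u}\le8\sqrt L\,\|u\|\le\|u\|^2/(4\eta)+64\eta L$. Neither
failure event depends on $u$. Add the three bounds and use $32k+66\le54k$.
\end{proof}

\begin{algorithm}[ht]
\caption{Speculative multi-rate robust optimization}\label{alg:U}
\begin{algorithmic}[1]
\Require Parameters $R,A,\delta$;
\State Let $B=2^h$ be the least power of two with $B\ge\min\{4kR,2\sqrt{kAR}\}$;
\State Set $L=\lceil625kR^2/B\rceil$, $T=BL$, $\eta=1/\sqrt{30kT}$, and $\theta_\ell=B/(2^\ell kR)$;
\State Set $I\gets\emptyset$; let the anchors $y_i\in\U$ be the initial noise vectors;
\For{$b=1$ to $B$}
 \Repeat
  \State Set $u_i\gets y_i$ for $i\in I$; start Algorithm~\ref{alg:rate} afresh with list $I$ and horizon $L$;
  \For{$t=1$ to $L$}
   \State $x^t\gets\Oe(u_1,\dots,u_m)$; obtain $\tg^t$; apply \eqref{eq:anchored} to each row with $\tg_i^t\ne0$;
  \EndFor
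  \State $\bar x_b\gets\frac1L\sum_tx^t$; $J\gets\textsc{Heavy}(\bar x_b,\theta_0)$; $I\gets I\cup J$;
 \Until{$J=\emptyset$} \Comment{this attempt is accepted}
 \State Replay the accepted inputs $(x^t,u_1^t,\dots,u_m^t)_{t\le L}$ to a fresh run of Algorithm~\ref{alg:rate} on $I$;
 \State Let $\hat\gamma_i$ be the sum of its estimates for row $i$; if $\hat\gamma_i\ne0$, set $y_i\gets\PU(y_i+\frac\eta4\hat\gamma_i)$;
 \For{each $\ell\ge1$ such that $2^\ell$ divides $b$}
  \State $I\gets I\cup\textsc{Heavy}\big(2^{-\ell}(\bar x_{b-2^\ell+1}+\dots+\bar x_b),\theta_\ell\big)$;
 \EndFor
\EndFor
\Ensure $\bar x=\frac1B\sum_b\bar x_b$;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:U}
Assume \eqref{U}. With probability at least $1-\delta$, Algorithm~\ref{alg:U}
returns a $3\epsilon$-approximate solution or correctly reports infeasibility,
after
\[
 \tO\left(\frac{\sqrt d\,G_1G_2D^2}{\epsilon^2}+\sqrt{\frac{mdG_1D}{\epsilon}}\right)
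\]
calls to $\Q$, $\tO(\min\{mG_2,G_1\}G_2D^2/\epsilon^2)$ calls to $\OP$, and
$O(kG_2^2D^2/\epsilon^2)$ calls to $\Oe$.
\end{theorem}
\begin{proof}
We couple the run with one in which the outputs of $\Og$ are ideal and
\textsc{Heavy} always meets its guarantee. The counts below show that we use
$O(kmT)$ events of probability at most $2^{-k/2}$ each. By the choice of $k$, with
probability at least $1-\delta$ none of them occurs.

\emph{Cost.} No row is activated twice. By \eqref{U}, the calls with threshold
$\theta_\ell$ return at most $4A/\theta_\ell=2^{\ell+2}kAR/B$ rows altogether. If
$B\ge2\sqrt{kAR}$, this is at most $B$ for $\ell=0$. Otherwise $B\ge4kR$, so
$\theta_0\ge4$ and these calls return nothing. In both cases at most $B$ attempts
are rejected. Since $B<8kR$, there are at most $2T=O(kR^2)$ calls to $\Oe$, and
$L\ge R$.

There are at most $2B/2^\ell$ calls with threshold $\theta_\ell$. By
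Cauchy--Schwarz, the sum of $\sqrt{|J|+1}$ over them is at most $2B+\sqrt{8kAR}$.
Since $B<4\sqrt{kAR}$ and $h<k$, all calls to \textsc{Heavy} together cost
$\tO(\sqrt{mdAR})$.

We always have $|I|\le4A/\theta_h=4kAR\le4kAL$. By Lemma~\ref{lem:cost}, each of
the at most $3B$ runs of Algorithm~\ref{alg:rate} costs $\tO(\sqrt d\,AL)$ queries
and causes $\tO(\min\{m,A\}L)$ projections. This proves the stated counts.

\emph{Dormant blocks.} Fix a row $i$ and $u\in\U$. Suppose the row is dormant
during the accepted attempts of blocks $1,\dots,b_0$ and active in the later ones.
If $b_0\ge1$, split $\{1,\dots,b_0\}$ into $\{b_0\}$ and the at most $h$ dyadic
intervals given by the binary expansion of $b_0-1$. Let $Z$ be one of these parts,
with $|Z|=2^\ell$, and let $\bar x_Z$ be the mean of $\bar x_b$ over $b\in Z$.

The noise vector kept its initial value $u_i^0$ during $Z$, so
$f_i(\bar x_Z,u_i^0)\le\epsilon$ by convexity. The call
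$\textsc{Heavy}(\bar x_Z,\theta_\ell)$ did not return $i$, so \eqref{eq:concave}
gives $f_i(\bar x_Z,u)\le\epsilon+\theta_\ell$. As $2^\ell\theta_\ell=\epsilon B/k$
and there are at most $k$ parts,
\begin{equation}\label{eq:dormant}
 \sum_Z|Z|\,f_i(\bar x_Z,u)\le\epsilon b_0+\epsilon B .
\end{equation}

\emph{Active blocks.} We drop the index $i$ and consider accepted attempts only.
For $b>b_0$, let $y_b$ be the anchor in block $b$, and let $\hat\gamma_b$ be the
sum obtained in its replay. Put
\[
 \nu_b=\sum_{t\in\text{block }b}g^t-\hat\gamma_b,\qquad\Delta_b=\|y_{b+1}-y_b\|.
\]
Each replay starts after its block has been accepted, so its estimates are tame
given the past. The concatenation of the replays, padded with zeros to length $T$,
is then tame too, and $y_b$ is predictable throughout replay $b$.
Lemma~\ref{lem:noise} gives $\|\nu_b\|\le8\sqrt L$ and, for all $u\in\U$,
$\sum_{b>b_0}\ip{\nu_b}{u-y_b}\le4\sqrt T$.

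The regret $\sum_{t\in\text{block }b}\ip{g^t}{u-u^t}$ equals $\ip{\nu_b}{u-y_b}$
plus the left sides of
\begin{align*}
 \textstyle\sum_{t\in\text{block }b}\ip{g^t}{y_{b+1}-u^t}
   &\le\Delta_b^2/\eta+54k\eta L,\\
 \ip{\hat\gamma_b}{u-y_{b+1}}
   &\le(2/\eta)\big(\|u-y_b\|^2-\|u-y_{b+1}\|^2-\Delta_b^2\big),\\
 \ip{\nu_b}{y_b-y_{b+1}}&\le8\sqrt L\,\Delta_b\le\Delta_b^2/\eta+16\eta L .
\end{align*}
The first inequality is Lemma~\ref{lem:local}, which we apply to every attempt,
accepted or not. The second is \eqref{eq:prox} with step size $\eta/4$. The terms
in $\Delta_b^2$ cancel. So the regret over all active blocks is at most
\[
 2/\eta+60k\eta T+4\sqrt T=4\sqrt{30kT}+4\sqrt T\le25\sqrt{kT}\le\epsilon T .
\]
By convexity and \eqref{eq:concave},
$\sum_{b>b_0}f_i(\bar x_b,u)\le\epsilon(B-b_0)+\epsilon B$. Adding
\eqref{eq:dormant} and using convexity once more gives $f_i(\bar x,u)\le3\epsilon$.
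\end{proof}

\begin{remark}
Algorithm~\ref{alg:U} copies and interpolates noise vectors. Unlike
Algorithm~\ref{alg:main}, it therefore spends $O(d)$ additional classical
operations per projection.
\end{remark}

\section{Matching lower bounds}

We first show that a single query makes little progress on a chain of searches in
which each item is visible only to a query that already lists the earlier ones.

\begin{lemma}\label{lem:chain}
Let $z$ be uniform in $[N]^S$, and obtain $z^{[t]}$ from $z$ by resampling
$z_t,\dots,z_S$. Let $\omega\in[N]$, and let $\Lambda\subseteq[N]$ have size at
most $N/1000$. Let $\mathcal M_s$ be the event that
$z_1,\dots,z_{s-1}\in\Lambda\setminus\{\omega\}$ and $z_s=\omega$. Suppose that
$\phi:[N]^S\to\mathbb R$ vanishes outside $\bigcup_s\mathcal M_s$ and, on
$\mathcal M_s$, depends only on $z_1,\dots,z_s$. Then for every
$\alpha:[N]^S\to\mathbb R_{\ge0}$,
\[
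 \sum_{t=1}^S\E\big[\alpha(z)\alpha(z^{[t]})\one[\phi(z)\ne\phi(z^{[t]})]\big]
 \le\frac3{\sqrt N}\,\E[\alpha^2].
\]
\end{lemma}
\begin{proof}
Put $\lambda=1/1000$ and $\beta_t=\E[\alpha\mid z_{<t}]$. Let $\mathcal F_s$ be the
event that $s$ is the first index with $z_s\notin\Lambda$, where $s=S+1$ if there
is none. The event $\mathcal E_t=\bigcup_{s\ge t}\mathcal F_s$ is determined by
$z_{<t}$. Define nonnegative vectors $x,y,v$ by
\[
 x_s^2=\E[\alpha^2\one_{\mathcal M_s}],\qquad
 y_t^2=\E[\beta_t^2\one_{\mathcal E_t}],\qquad
 v_s^2=\E[\alpha^2\one_{\mathcal F_s}].
\]
The $\mathcal M_s$ are disjoint, and so are the $\mathcal F_s$. Hence
$\|x\|^2,\|v\|^2\le\E[\alpha^2]$.

If $\phi(z)\ne\phi(z^{[t]})$, then one of the two strings lies in some
$\mathcal M_s$ with $s\ge t$. Also
$\Pr[\mathcal M_s\mid z_{<t}]\le\one_{\mathcal E_t}\lambda^{s-t}/N$. By symmetry
and Cauchy--Schwarz, the sum in the lemma is at most
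\[
 2\sum_{t\le s}\E[\alpha\one_{\mathcal M_s}\beta_t]
 \le\frac2{\sqrt N}\sum_{t\le s}\lambda^{(s-t)/2}x_sy_t .
\]
Next, $\beta_t\one_{\mathcal E_t}=\sum_{s\ge t}\E[\alpha\one_{\mathcal F_s}\mid z_{<t}]$,
and conditional Cauchy--Schwarz gives
\[\E[\alpha\one_{\mathcal F_s}\mid z_{<t}]^2
\le\lambda^{s-t}\,\E[\alpha^2\one_{\mathcal F_s}\mid z_{<t}].\]
The triangle inequality in $L^2$ yields $y_t\le\sum_{s\ge t}\lambda^{(s-t)/2}v_s$.
A matrix with entries $\lambda^{(s-t)/2}\one[t\le s]$ has operator norm at most
$(1-\sqrt\lambda)^{-1}$. So the sum is at most
$2(1-\sqrt\lambda)^{-2}N^{-1/2}\|x\|\|v\|\le3N^{-1/2}\E[\alpha^2]$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $A=G_1/G_2\ge1$, $R=DG_2/\epsilon\ge48$ and $d\ge2R^4\max\{1,A/m\}^2$. Suppose
a quantum algorithm finds a $3\epsilon$-approximate solution with probability at
least $2/3$ on every feasible instance that has these parameters and satisfies
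\eqref{P}, for any $n$ and any valid $\Oe$. Then in the worst case it makes
\[\Omega\big(\sqrt d\,AR^2+\sqrt{mdA}\,R\big)\]
calls to $\Q$. With \eqref{U} in place of \eqref{P}, it makes
\[\Omega\big(\sqrt d\,AR^2+\sqrt{mdAR}\big)\]
calls. Both bounds hold even if $\Oe$ and $\OP$ are free, $\Q$ accepts
superpositions of points $x$, the $f_i$ are linear in $u$, and
$G_\infty\le\max\{G_2,G_1/m\}$.
\end{theorem}
\begin{proof}
\emph{Parameters.} We use one construction with three choices of parameters.
\begin{enumerate}
\item[(I)] $w=1$, $\kappa=r^{-1/2}$ and $S=\lfloor(R/48)^2\rfloor$. Here
$(p,r)=(\lfloor A\rfloor,1)$ if $A\le m$, and $(p,r)=(m,\lfloor(A/m)^2\rfloor)$
otherwise.
\item[(II)] If $A\le m$: $r=\kappa=1$, $S=\lfloor R/24\rfloor$,
$p=\lfloor A\rfloor$ and $w=\lfloor m/p\rfloor$.
\item[(III)] If $AR\le24m$: $r=S=1$, $\kappa=24/R$, $p=\lfloor AR/24\rfloor$ and
$w=\lfloor m/p\rfloor$.
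\end{enumerate}
In all cases $\kappa\le r^{-1/2}$, $S\le R^2/1152$ and
$d':=\lfloor d/r\rfloor\ge d/(2r)\ge R^4$.

\emph{The instances.} Choose $p$ disjoint groups of $w$ rows and $r$ disjoint bands
of $d'$ columns. A \emph{cell} is the product of a group and a band. There are
$K=pr$ cells, each with $N=wd'$ entries. Let $\U$ consist of the nonnegative
vectors that vanish outside the bands and have norm at most $1/(2\sqrt r)$ on each
band. Its diameter is at most $1$. Let $\Dom$ be the simplex of probability
distributions over those sets $X\subseteq[m]\times[d]$ that have at most $wR^2/4$
entries in each cell.

The hidden input $z$ consists of entries $z_{c,1},\dots,z_{c,S}$ of each cell $c$,
all independent and uniform. Define
\begin{gather*}
 \pi_{c,t}(x)=\Pr_{X\sim x}\big[z_{c,1},\dots,z_{c,t-1}\in X,\ z_{c,t}\notin X\big],\\
 a_{ij}(x)=\kappa\sum_{(c,t):\,z_{c,t}=(i,j)}\max\Big\{\pi_{c,t}(x)-\frac1{4S},\,0\Big\},
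 \qquad f_i(x,u)=\ip{a_i(x)}{u}.
\end{gather*}
Each $\pi_{c,t}$ is linear and $u\ge0$, so $f_i$ is convex in $x$. Its subgradient
in $u$ is $a_i(x)$.

Since $\sum_t\pi_{c,t}\le1$, the entries of $a(x)$ in one cell sum to at most
$\kappa$. Hence $\|a_i\|\le\kappa\sqrt r\le1$, $\|a_i\|_1\le\sqrt r\le\max\{1,A/m\}$
and $\sum_i\|a_i\|_1\le\kappa pr\le A$. Thus \eqref{P} holds. In cases (I) and
(III), only $p$ rows are ever nonzero, each with $\|a_i\|_1\le\kappa r$, so
\eqref{U} holds as well. The instance is feasible, because $a$ vanishes at the
point mass on the set of all hidden entries.

Let $\Oe$ return the point mass on $X=\{(i,j):(u_i)_j>\epsilon/\sqrt r\}$. This set
has at most $R^2/4$ entries in each band of each row, so it is admissible. At this
point $a_{ij}=0$ for $(i,j)\in X$, whence
$f_i\le\|a_i\|_1\epsilon/\sqrt r\le\epsilon$. So the solver is valid. Neither $\Oe$
nor $\OP$ depends on $z$.

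\emph{A solution reveals the ends of the chains.} Let $\Lambda_c(x)$ be the set of
entries $\omega$ of $c$ with $\Pr_{X\sim x}[\omega\in X]>1/(4S)$. It does not
depend on $z$, and
\[|\Lambda_c(x)|\le wR^2S\le N/1000.\]
Call a cell \emph{open} if $\sum_t\pi_{c,t}(x)>1/2$. If $c$ is not open, then $X$
contains all its hidden entries with probability at least $1/2$, so
$z_{c,S}\in\Lambda_c(x)$.

At a $3\epsilon$-approximate solution $x$, at most half of the cells are open. In
case (I), fix a row and let $u\in\U$ equal $1/(2\sqrt{rS})$ at its hidden entries
and $0$ elsewhere. Each open cell of the row contributes more than
$1/(8r\sqrt S)\ge6\epsilon/r$ to $f_i(x,u)$, so at most $r/2$ are open. In cases
(II) and (III), an open cell would have $\pi_{c,t}(x)>1/(2S)$ for some
$z_{c,t}=(i,j)$. Half the $j$-th unit vector would then give
$f_i(x,u)>\kappa/(8S)\ge3\epsilon$. So no cell is open.

\emph{The adversary argument.} Defer all measurements, and let $\psi_z$ be the state
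of the algorithm on input $z$. Obtain $z^{[c,t]}$ by resampling
$z_{c,t},\dots,z_{c,S}$, and set
\[
 W=\sum_{c}\sum_{t=1}^S\E\,\|\psi_z-\psi_{z^{[c,t]}}\|^2 .
\]
Initially $W=0$, and only calls to $\Q$ change it.

Consider the event that the output $x$ satisfies $z_{c,S}\in\Lambda_c(x)$. On input
$z$, its probability averaged over $z$ and $c$ is at least $\frac23\cdot\frac12$.
On input $z^{[c,t]}$, which is independent of $z_{c,S}$, its probability is at most
$1/1000$. The probabilities of one event in two pure states differ by at most the
distance between the states. By Jensen's inequality, at the end
\[W\ge KS(1/3-1/1000)^2\ge KS/10.\]

Now consider one call. Decompose $\psi_z$ according to the query $q=(x,\omega)$,
where $\omega=(i,j)$, and let $\alpha_q(z)$ be the norm of the component. The answer
$\phi_q(z)=a_{ij}(x)$ does not depend on the noise vectors. If
$\phi_q(z)=\phi_q(z')$, the squared distance between the two components is
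unchanged. Otherwise it grows by at most $4\alpha_q(z)\alpha_q(z')$.

The function $\phi_q$ is zero if $\omega$ lies in no cell. Otherwise it depends only
on the chain of the cell $c$ containing $\omega$. Only the first $s$ with
$z_{c,s}=\omega$ can contribute to $a_{ij}(x)$, because $\pi_{c,s'}=0$ for any later
occurrence $s'$. That contribution depends only on $z_{c,1},\dots,z_{c,s}$. It is
zero unless $z_{c,1},\dots,z_{c,s-1}\in\Lambda_c(x)$. So, after conditioning on the
other chains, Lemma~\ref{lem:chain} applies. The call increases $W$ by at most
\[\textstyle12N^{-1/2}\sum_q\E[\alpha_q^2]\le12/\sqrt N.\]
Therefore at least $KS\sqrt N/120$ calls are made.

\emph{Conclusion.} In case (I), $KS\sqrt N\ge pS\sqrt{rd/2}=\Omega(\sqrt d\,AR^2)$.
In cases (II) and (III), $KS\sqrt N\ge S\sqrt{pmd/2}$, which is
$\Omega(\sqrt{mdA}\,R)$ and $\Omega(\sqrt{mdAR})$, respectively. When (II) or (III)
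is unavailable, the corresponding term is at most $\sqrt d\,AR$ and is covered by (I).
\end{proof}

\section{Applications and examples}

We return to the two families with ellipsoidal uncertainty treated by
\citet{BHKM15} and \citet{LDR23}. In both, $\U$ is the Euclidean unit ball and $D=2$.

\subsection{Robust linear programming}

Let $f_i(x,u)=(a_i+P_iu)^\top x-b_i$ with $P_i\in\mathbb R^{n\times d}$, and let
$\Dom$ lie in the unit $\ell_1$-ball. For a matrix, $\|\cdot\|_2$ is the spectral
norm and $\|\cdot\|_\infty$ is the largest $\ell_1$-norm of a row.

\begin{corollary}
Let $\sigma=\max_i\|P_i\|_2$ and $\Pi=\|[P_1\,\cdots\,P_m]\|_\infty$. The robust
linear program can be solved to accuracy $2\epsilon$ with
$\tO(\sqrt d\,\Pi\sigma/\epsilon^2+\sqrt{md\,\Pi\sigma}/\epsilon)$ calls to $\Q$.
\end{corollary}
\begin{proof}
The subgradients $P_i^\top x$ satisfy $\|P_i^\top x\|\le\sigma$ and
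$\sum_i\|P_i^\top x\|_1\le\Pi\|x\|_1\le\Pi$. Apply Theorem~\ref{thm:P}.
\end{proof}

\begin{remark}
Suppose each variable has an uncertain coefficient in only $O(1)$ constraints, as in
a portfolio problem where each asset is traded in a few of the $m$ markets. Suppose
also that the norms of the $P_i$ are of order one. Then $\Pi=O(1)$, and the count is
$\tO(\sqrt d/\epsilon^2+\sqrt{md}/\epsilon)$. The corresponding corollary of
\citet{LDR23} gives $\tO(m\sqrt d/\epsilon^2)$, and their general bound with
$G_1=\Pi$ gives $\tO(\sqrt{md}/\epsilon^2)$.
\end{remark}

\subsection{Robust semidefinite programming}

Let $f_i(X,u)=\operatorname{Tr}[(C_i+\sum_ju_jP_{ij})^\top X]-b_i$, and let $\Dom$ be
a convex set of positive semidefinite matrices with Frobenius norm $\|X\|_F\le1$.

\begin{corollary}
Let $\sigma^2=\max_i\sum_j\|P_{ij}\|_F^2$ and $\Sigma=\sum_{i,j}\|P_{ij}\|_F$. The
robust semidefinite program can be solved to accuracy $3\epsilon$ with
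$\tO(\sqrt d\,\Sigma\sigma/\epsilon^2+\sqrt{md\,\Sigma/\epsilon})$ calls to $\Q$.
\end{corollary}
\begin{proof}
Since $|\operatorname{Tr}[P_{ij}^\top X]|\le\|P_{ij}\|_F$, we may take $G_2=\sigma$,
and \eqref{U} holds with $G_1=\Sigma$. Apply Theorem~\ref{thm:U}.
\end{proof}

\section{Discussion and conclusion}

The quantum subgradient complexity of oracle-based robust optimization has two parts.
Tracking the sensitive constraints costs $\sqrt d\,G_1G_2D^2/\epsilon^2$ queries,
whatever the value of $m$. Finding them costs $\sqrt{mdG_1G_2}\,D/\epsilon$ queries
under the pointwise condition, and $\sqrt{mdG_1D/\epsilon}$ under the uniform one.
Our algorithms attain these counts up to logarithmic factors, with essentially the
same number of nominal solves as before.

Theorem~\ref{thm:lower} has two limitations. First, it needs
$d\ge2R^4\max\{1,A/m\}^2$. It therefore does not settle the complexity in low
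dimension, or for fully dense subgradients with $A$ close to $m\sqrt d$. Second, its
instances have a very large number $n$ of variables and are piecewise linear in $x$.
The theorem thus shows optimality among bounds that do not depend on $n$, which
includes all those in Table~\ref{tab:results}. Whether small $n$ or constraints affine
in $x$ allow fewer queries remains open.

\begin{thebibliography}{99}\small

\bibitem[Ambainis(2006)]{Amb06}
A.~Ambainis. Polynomial degree vs.\ quantum query complexity.
\emph{J.\ Comput.\ Syst.\ Sci.} 72(2):220--238, 2006.

\bibitem[van Apeldoorn et~al.(2024)]{AGN24}
J.~van Apeldoorn, S.~Gribling, H.~Nieuwboer. Basic quantum subroutines: finding
multiple marked elements and summing numbers. \emph{Quantum} 8, 2024. arXiv:2302.10244.

\bibitem[Apers and de Wolf(2022)]{AdW22}
S.~Apers, R.~de Wolf. Quantum speedup for graph sparsification, cut approximation,
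and Laplacian solving. \emph{SIAM J.\ Comput.} 51(6), 2022.

\bibitem[Augustino et~al.(2026)]{ACF26}
B.~Augustino, S.~Chakrabarti, E.~Fontana, D.~Herman, J.~L.~Kim, G.~Ozgul, N.~Voronova.
Near-optimal quantum lower bounds for convex optimization via Fourier rank.
arXiv:2609.09035, 2026.

\bibitem[Ben-Tal et~al.(2015)]{BHKM15}
A.~Ben-Tal, E.~Hazan, T.~Koren, S.~Mannor. Oracle-based robust optimization via
online learning. \emph{Oper.\ Res.} 63(3):628--638, 2015.

\bibitem[Ben-Tal and Nemirovski(1998)]{BN98}
A.~Ben-Tal, A.~Nemirovski. Robust convex optimization.
\emph{Math.\ Oper.\ Res.} 23(4):769--805, 1998.

\bibitem[Boyer et~al.(1998)]{BBHT98}
M.~Boyer, G.~Brassard, P.~H{\o}yer, A.~Tapp. Tight bounds on quantum searching.
\emph{Fortschr.\ Phys.} 46:493--505, 1998.

\bibitem[Carmon et~al.(2019)]{CJST19}
Y.~Carmon, Y.~Jin, A.~Sidford, K.~Tian. Variance reduction for matrix games.
\emph{NeurIPS}, 2019.

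\bibitem[Cesa-Bianchi et~al.(2005)]{CLS05}
N.~Cesa-Bianchi, G.~Lugosi, G.~Stoltz. Minimizing regret with label efficient
prediction. \emph{IEEE Trans.\ Inf.\ Theory} 51(6), 2005.

\bibitem[Childs(2026)]{Chi26}
A.~M.~Childs. Quantum lower bounds for convex optimization and real matrix-vector
query problems. arXiv:2609.05679, 2026.

\bibitem[Dorn(2026)]{Dor26}
Y.~Dorn. The query complexity of unknown sparse gradient residuals.
arXiv:2611.16638, 2026.

\bibitem[Duffield et~al.(2005)]{DLT05}
N.~Duffield, C.~Lund, M.~Thorup. Learn more, sample less: control of volume and
variance in network measurement. \emph{IEEE Trans.\ Inf.\ Theory} 51(5), 2005.

\bibitem[Garg et~al.(2021)]{GKNS21}
A.~Garg, R.~Kothari, P.~Netrapalli, S.~Sherif. No quantum speedup over gradient
descent for non-smooth convex optimization. \emph{ITCS}, 2021.

\bibitem[Grover(1996)]{Gro96}
L.~K.~Grover. A fast quantum mechanical algorithm for database search.
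\emph{STOC}, 1996.

\bibitem[Hamoudi(2022)]{Ham22}
Y.~Hamoudi. Preparing many copies of a quantum state in the black-box model.
\emph{Phys.\ Rev.\ A} 105:062440, 2022.

\bibitem[Ho-Nguyen and K{\i}l{\i}n\c{c}-Karzan(2018)]{HK18}
N.~Ho-Nguyen, F.~K{\i}l{\i}n\c{c}-Karzan. Online first-order framework for robust
convex optimization. \emph{Oper.\ Res.} 66(6), 2018. arXiv:1607.06513.

\bibitem[Im and Grigas(2023)]{IG23}
H.~Im, P.~Grigas. Stochastic first-order algorithms for constrained distributionally
robust optimization. arXiv:2305.16584, 2023.

\bibitem[Lim et~al.(2023)]{LDR23}
D.~Lim, J.~F.~Doriguello, P.~Rebentrost. Hybrid quantum-classical algorithm for robust
optimization via stochastic-gradient online learning. arXiv:2304.02262, 2023.

\bibitem[Mutapcic and Boyd(2009)]{MB09}
A.~Mutapcic, S.~Boyd. Cutting-set methods for robust convex optimization with
pessimizing oracles. \emph{Optim.\ Methods Softw.} 24(3), 2009.

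\bibitem[Nemirovski(2004)]{Nem04}
A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational
inequalities with Lipschitz continuous monotone operators and smooth convex-concave
saddle point problems. \emph{SIAM J.\ Optim.} 15(1), 2004.

\bibitem[Nemirovski et~al.(2009)]{NJLS09}
A.~Nemirovski, A.~Juditsky, G.~Lan, A.~Shapiro. Robust stochastic approximation
approach to stochastic programming. \emph{SIAM J.\ Optim.} 19(4), 2009.

\bibitem[Nemirovski and Yudin(1983)]{NY83}
A.~Nemirovski, D.~Yudin. \emph{Problem Complexity and Method Efficiency in
Optimization}. Wiley, 1983.

\bibitem[Neu and Okolo(2024)]{NO24}
G.~Neu, N.~Okolo. Dealing with unbounded gradients in stochastic saddle-point
optimization. arXiv:2402.13903, 2024.

\bibitem[Postek and Shtern(2021)]{PS21}
K.~Postek, S.~Shtern. First-order algorithms for robust optimization problems via
convex-concave saddle-point Lagrangian reformulation. arXiv:2101.02669, 2021.

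\bibitem[Wangni et~al.(2018)]{WWLZ18}
J.~Wangni, J.~Wang, J.~Liu, T.~Zhang. Gradient sparsification for
communication-efficient distributed optimization. \emph{NeurIPS}, 2018.

\bibitem[Zhang and Cutkosky(2022)]{ZC22}
J.~Zhang, A.~Cutkosky. Parameter-free regret in high probability with heavy tails.
arXiv:2210.14355, 2022.

\bibitem[Zinkevich(2003)]{Zin03}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent.
\emph{ICML}, 2003.

\end{thebibliography}
\end{document}
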